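\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of Disease-Free Stability for a Networked SIV-Opinion Model under Corrected Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Xu and Ishii on a discrete-time susceptible-infected-vigilant (SIV) epidemic model coupled with polar opinion dynamics. The theorem asserts that, on a strongly connected bidirectional contact network, the healthy-consensus state is globally asymptotically stable if an opinion-dependent reproduction number is at most one. We give a short elementary proof, including the critical case, under three conditions missing from the original statement: the recovery rates are positive, the two opinion-dependent rates are continuous at zero, and a no-overshoot condition holds. The last condition is automatic if these two rates sum to at most one. Counterexamples show that the theorem is false if any one of the three is omitted. The proof rests on a scalar bound for the susceptible population and an inequality for the upper limit of the infected population. It uses no Lyapunov function, comparison system, or Perron--Frobenius theorem.
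\end{abstract}

\section{Introduction}
Threshold theorems for epidemics over networks go back to the work of Lajmanovich and Yorke on the susceptible-infected-susceptible (SIS) model \cite{lajmanovich}. They state that the disease disappears when a certain spectral radius is at most one, and they are usually proved with Lyapunov functions. For the discrete-time SIS model, Par\'e et al.\ \cite{pare} use diagonal quadratic functions and treat the critical case separately. For a continuous-time model with temporary immunity, Gatti and Como \cite{gatti} combine a Perron eigenvector with LaSalle's invariance principle.

In susceptible-infected-vigilant (SIV) models \cite{nowzari}, individuals can also become protected without being infected. This lowers the susceptible level at the disease-free equilibrium, and with it the reproduction number. However, trajectories may lie above that level, so the linearization no longer bounds the infection. Azizan Ruhi and Hassibi point out this obstacle for a related model with vaccination, where they obtain only local stability under the improved threshold condition \cite[Proposition V.1]{azizan}.

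Xu and Ishii \cite{xu} let the rates of gaining and losing protection depend on opinions, which follow the polar dynamics of \cite{amelkin}. Their key result \cite[Theorem 1]{xu} asserts that the healthy-consensus state is globally asymptotically stable if a reproduction number $R_o^V$ is at most one.\footnote{All numbering and comments refer to the arXiv version of \cite{xu}.} Their argument introduces a time-varying coordinate for the vigilant state and derives its dynamics. It then compares the infection with an SIS-type system, invokes the analysis of \cite{pare}, and applies input-to-state stability twice. The later paper \cite{masada} on an SIS-opinion model also relies on \cite{pare}. We know of no other proof for the SIV-opinion model.

This paper makes two contributions. First, we prove the theorem directly, with the same reproduction number and one argument for both $R_o^V<1$ and $R_o^V=1$. The only spectral fact needed is Gelfand's formula $\rho(M)=\lim_m\|M^m\|^{1/m}$. The convergence is uniform in the initial state, which yields Lyapunov stability at once. Second, we correct the hypotheses. As printed, the theorem is false. Our statement adds positive recovery rates, continuity of the rates at the zero opinion, and a no-overshoot condition, and we show that none of these can be deleted.

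Several of our tools are classical. Passing to the limit along times at which an upper limit is approached is the fluctuation method \cite{hirsch,thieme}. Bounding a spectral radius from below by a nonnegative test vector is the Collatz--Wielandt argument \cite[Ch.~8]{horn}, which \cite{gatti} uses to exclude endemic equilibria. That uniform attraction implies stability is also well known \cite{bhatia}. The contraction estimate for the opinions comes from \cite{xu} and is rederived below. What we add are the estimates in Lemmas~\ref{lem:s} and~\ref{lem:x}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} states and proves the theorem. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} gives concluding remarks.

\textit{Notation:} We write $[n]=\{1,\ldots,n\}$. The symbols $I_n$, $\boldsymbol{1}$, $\rho(\cdot)$, and $\|\cdot\|$ stand for the identity matrix, the all-one vector, the spectral radius, and the infinity norm. Inequalities between vectors or matrices are entrywise.

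\section{Modelling and Problem Formulation}\label{sec:model}
This section recalls the model of \cite{xu}. We write $s$, $x$, $v$ for the vectors called $x^S$, $x^I$, $x^V$ there.

\subsection{Epidemic Dynamics}
At time $k\geq0$, community $i\in[n]$ has susceptible, infected, and vigilant proportions $s_i(k)$, $x_i(k)$, $v_i(k)$, and holds an opinion $o_i(k)\in[0,1]$. The infection rates form a nonnegative matrix $B=[\beta_{ij}]$, and the physical graph $\mathcal{G}_D$ has an edge from $j$ to $i$ exactly when $\beta_{ij}>0$. The proportions evolve by
\begin{subequations}\label{eq:siv}
\begin{align}
s_i(k+1)&=\big(1-\theta_i-(Bx(k))_i\big)s_i(k)+\gamma_iv_i(k),\label{eq:s}\\
x_i(k+1)&=(1-\delta_i)x_i(k)+s_i(k)(Bx(k))_i,\label{eq:x}\\
v_i(k+1)&=(1-\gamma_i)v_i(k)+\delta_ix_i(k)+\theta_is_i(k).\label{eq:v}
\end{align}
\end{subequations}
The recovery rate $\delta_i$ is constant. The vigilance rate $\theta_i$ and the susceptibility rate $\gamma_i$ are functions of the opinion, and are evaluated at $o_i(k)$ when no argument is shown.

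\subsection{Opinion Dynamics}
Let $W=[w_{ij}]$ be the row-stochastic matrix of the social network, and let $\phi_i\in(0,1)$. The polar update $o_i+(1-o_i)\sum_jw_{ij}(o_j-o_i)$ equals $o_i^2+(1-o_i)(Wo)_i$. Mixing it with the local infection level gives
\begin{align}
o_i(k+1)={}&\phi_ix_i(k)+(1-\phi_i)\big[o_i(k)^2\nonumber\\
&+(1-o_i(k))(Wo(k))_i\big].\label{eq:o}
\end{align}
The expression in square brackets is a convex combination of the entries of $o(k)$.

\subsection{Problem Statement}
With $s=\boldsymbol{1}-x-v$, the state $z=(x,v,o)$ ranges over
$$
\mathcal{X}=\{(x,v,o)\in[0,1]^{3n}: x+v\leq\boldsymbol{1}\}.
$$
An equilibrium is globally asymptotically stable if it is Lyapunov stable in $\mathcal{X}$ and attracts every trajectory starting in $\mathcal{X}$. Our goal is to establish this property for the disease-free equilibrium.

\section{Analysis of SIV-Opinion Dynamical Model}\label{sec:analysis}
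We first fix the assumptions and the reproduction number. The proof of the theorem is contained in Section~\ref{sec:proof}.

\subsection{Well-Posedness}
The next two assumptions are taken from \cite[Assumptions 1 and 2, footnote 1]{xu}. Connectivity of the social network, also assumed there, will not be needed.

\begin{assumption}\label{as:graph}
The graph $\mathcal{G}_D$ is strongly connected, so that no row of $B$ is zero (for $n=1$, this means $\beta_{11}>0$). It is also bidirectional: $\beta_{ij}>0$ implies $\beta_{ji}>0$.
\end{assumption}

\begin{assumption}\label{as:rates}
There is $c\in(0,1)$ such that, for $i\in[n]$ and $t\in[0,1]$, the numbers $\delta_i,\theta_i(t),\gamma_i(t)$ lie in $[0,1]$ and
$$
\theta_i(t)+\textstyle\sum_j\beta_{ij}\leq1,\qquad \theta_i(t)+\gamma_i(t)\geq c.
$$
\end{assumption}

If $z(k)\in\mathcal{X}$, the right-hand sides of (\ref{eq:siv}) are nonnegative and sum to one, and that of (\ref{eq:o}) is a convex combination of numbers in $[0,1]$. Hence trajectories starting in $\mathcal{X}$ stay there.

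\subsection{Equilibrium and Reproduction Number}
The healthy-consensus equilibrium is
$$
z^*=(0,v^*,0),\qquad v_i^*=\frac{\theta_i(0)}{\theta_i(0)+\gamma_i(0)}.
$$

\begin{definition}[SIV-opinion reproduction number \cite{xu}]\label{def:R}
Let
$$
\sigma_i=\sup_{t\in[0,1]}\frac{\gamma_i(t)}{\theta_i(t)+\gamma_i(t)},
$$
$\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_n)$, and $\Delta=\operatorname{diag}(\delta_1,\ldots,\delta_n)$. Then
$$
R_o^V=\rho(M),\qquad M=I_n-\Delta+\Sigma B\geq0.
$$
\end{definition}

In the notation of \cite{xu}, $\Sigma=I_n-\Psi$. Smaller opinion ranges are covered by Remark~\ref{rem:range}. The following conditions are not stated in \cite{xu}, but Section~\ref{sec:examples} shows that the theorem fails without any one of them.

\begin{assumption}\label{as:new}
For every $i\in[n]$:
\begin{enumerate}
\item[(a)] $\delta_i>0$;
\item[(b)] $\theta_i$ and $\gamma_i$ are continuous at $0$;
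\item[(c)] $\gamma_i(t)\leq\sigma_i$ for all $t\in[0,1]$.
\end{enumerate}
\end{assumption}

Condition (c) says that a fully vigilant community does not overshoot the susceptible level $\sigma_i$ in one step. It holds whenever $\theta_i+\gamma_i\leq1$ on $[0,1]$, and thus for all sufficiently short sampling periods. The rates simulated in \cite{xu} are continuous and have $\theta_i(t)+\gamma_i(t)=0.6-0.1t$, so they satisfy (b) and (c).

\subsection{Stability Analysis of Disease-Free Equilibrium}\label{sec:proof}
The first lemma shows that, up to a vanishing error, infection holds the susceptible level below $\sigma_i$ for two consecutive steps.

\begin{lemma}\label{lem:s}
Under Assumptions \ref{as:rates} and \ref{as:new}(c), every trajectory in $\mathcal{X}$ satisfies, for all $i\in[n]$ and $k\geq0$,
$$
\max\{s_i(k),s_i(k+1)\}\leq\sigma_i(1-x_i(k))+(1-c)^k.
$$
\end{lemma}
\begin{proof}
Fix $i$, let $f(k)=s_i(k)(Bx(k))_i\geq0$, and drop the index $i$. At time $k$, put $r=\min\{1,\theta+\gamma\}\in[c,1]$. Then $\gamma\leq r\sigma$, by Definition~\ref{def:R} if $r<1$ and by Assumption~\ref{as:new}(c) if $r=1$. Substituting $v=1-s-x$ in (\ref{eq:s}) gives
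\begin{align*}
s(k+1)+f(k)&=(1-\theta-\gamma)s(k)+\gamma(1-x(k))\\
&\leq(1-r)s(k)+r\sigma(1-x(k)).
\end{align*}
In terms of $q(k)=s(k)-\sigma(1-x(k))$, this reads
\begin{equation}\label{eq:q}
s(k+1)+f(k)-\sigma(1-x(k))\leq(1-r)q(k).
\end{equation}
By (\ref{eq:x}), $\sigma x(k+1)\leq\sigma x(k)+f(k)$, so the left-hand side of (\ref{eq:q}) is at least $q(k+1)$. Since $q(0)\leq1$, induction gives $q(k)\leq(1-c)^k$, which is the bound on $s(k)$. Inserting this in (\ref{eq:q}) gives the bound on $s(k+1)$.
\end{proof}

The second lemma shows that the infection can persist despite this loss of susceptibles only if $\rho(M)>1$.

\begin{lemma}\label{lem:x}
Under Assumptions \ref{as:graph}--\ref{as:new}, if $R_o^V\leq1$, then $x(k)\to0$ uniformly in $z(0)\in\mathcal{X}$.
\end{lemma}
\begin{proof}
Define $\bar x\in[0,1]^n$ by
$$
\bar x_i=\limsup_{k\to\infty}\ \sup_{z(0)\in\mathcal{X}}x_i(k),
$$
and suppose that $\bar x\neq0$. Fix any $i$ with $\bar x_i>0$. Choose times $k_m\to\infty$, and one trajectory for each $m$, such that $x_i(k_m+2)\to\bar x_i$. After passing to a subsequence, $x(k_m)\to a$ and $x(k_m+1)\to b$, where $0\leq a,b\leq\bar x$. In the limit, (\ref{eq:x}) and Lemma~\ref{lem:s} at time $k_m$ give $b\leq Ma$ and
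\begin{equation}\label{eq:limit}
\bar x_i\leq(1-\delta_i)b_i+(1-a_i)\sigma_i(Bb)_i.
\end{equation}
Since $b_i\leq\bar x_i$, it follows that
\begin{equation}\label{eq:force}
\sigma_i(Bb)_i\geq\delta_i\bar x_i>0.
\end{equation}
The right-hand side of (\ref{eq:limit}) equals $(Mb)_i-a_i\sigma_i(Bb)_i$, and so is at most $(M^2a)_i-\delta_i\bar x_ia_i$. Using $a\leq\bar x$, we obtain
\begin{equation}\label{eq:gap}
(M^2\bar x)_i-\bar x_i\geq(M^2)_{ii}(\bar x_i-a_i)+\delta_i\bar x_i\,a_i.
\end{equation}

By (\ref{eq:force}), $\sigma_i>0$, and some $j$ has $\beta_{ij}>0$ and $\bar x_j\geq b_j>0$. The same reasoning applied to $j$ gives $\sigma_j>0$. As $\mathcal{G}_D$ is bidirectional, $(M^2)_{ii}\geq\sigma_i\beta_{ij}\sigma_j\beta_{ji}>0$. The nonnegative numbers $\bar x_i-a_i$ and $a_i$ are not both zero, so the right-hand side of (\ref{eq:gap}) is positive.

Thus $(M^2\bar x)_i>\bar x_i$ whenever $\bar x_i>0$, and hence $M^2\bar x\geq\lambda\bar x$ for some $\lambda>1$. Iterating gives $\|M^{2m}\|\geq\lambda^m$ for all $m$. Therefore $\rho(M)\geq\sqrt\lambda>1$, a contradiction.
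\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:graph}--\ref{as:new}, if $R_o^V\leq1$, then the equilibrium $z^*$ of (\ref{eq:siv}) and (\ref{eq:o}) is globally asymptotically stable. Moreover, $z(k)\to z^*$ uniformly in $z(0)\in\mathcal{X}$.
\end{theorem}
\begin{proof}
Put $\alpha_i=|1-\theta_i(0)-\gamma_i(0)|$. Row $i$ of $B$ is nonzero, so $\theta_i(0)<1$ and $c\leq\theta_i(0)+\gamma_i(0)<2$. Hence $\alpha_i<1$. From (\ref{eq:o}),
\begin{equation}\label{eq:ocontr}
\|o(k+1)\|\leq\big(1-\min_i\phi_i\big)\|o(k)\|+\|x(k)\|.
\end{equation}
The right-hand side of (\ref{eq:v}) is $(1-\gamma_i)v_i+\theta_i(1-v_i)+(\delta_i-\theta_i)x_i$, and therefore
\begin{align}
|v_i(k+1)-v_i^*|\leq{}&\alpha_i|v_i(k)-v_i^*|+x_i(k)\nonumber\\
&+|\theta_i-\theta_i(0)|+|\gamma_i-\gamma_i(0)|.\label{eq:vcontr}
\end{align}
After taking suprema over $z(0)$, both inequalities have the form $u(k+1)\leq\alpha u(k)+e(k)$, with $0\leq u(k)\leq1$ and $0\leq\alpha<1$. If $e(k)\to0$, then $\limsup u\leq\alpha\limsup u$, so $u(k)\to0$. By Lemma~\ref{lem:x}, this applies to (\ref{eq:ocontr}). By Assumption~\ref{as:new}(b), it then applies to (\ref{eq:vcontr}). Thus $z(k)\to z^*$ uniformly.

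Given $\varepsilon>0$, choose $K$ such that $\|z(k)-z^*\|<\varepsilon$ for all $k\geq K$ and all $z(0)\in\mathcal{X}$. The update map fixes $z^*$ and is continuous there. The same bound therefore holds for the finitely many $k<K$ if $z(0)$ is close enough to $z^*$. This proves Lyapunov stability.
\end{proof}

\begin{remark}\label{rem:range}
In \cite{xu}, the extremum defining $R_o^V$ is taken over intervals $[\underline{o}_i,\overline{o}_i]$ containing the opinions at all times. If these bounds cover all initial states, the intervals are $[0,1]$. Otherwise, use these intervals in Definition~\ref{def:R} and Assumptions~\ref{as:rates} and~\ref{as:new}(c), and take all suprema over the trajectories that respect the bounds. The same proof gives convergence and stability for those trajectories. Note that $o(k)\to0$ places $0$ in each interval before $\alpha_i<1$ is needed.
\end{remark}

\begin{remark}
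The proof uses only that $\sigma_i\leq1$ and that $\sigma_i$ bounds both $\gamma_i$ and $\gamma_i/(\theta_i+\gamma_i)$. Without Assumption~\ref{as:new}(c), the theorem therefore holds with $\sigma_i$ replaced by $\max\{\sigma_i,\sup_t\gamma_i(t)\}$ in $M$.
\end{remark}

\begin{remark}
Equation (14) of \cite{xu} would imply $x(k+1)\leq Mx(k)$. This fails at $k=0$ if $v(0)=0$ and $x(0)=\varepsilon\boldsymbol{1}$ with $0<\varepsilon<1-\sigma_i$ for some $i$. In that equation, the error coordinate $e^V$, which can be negative, has been replaced by the nonnegative state $x^V$. Lemma~\ref{lem:s} takes the place of this step.
\end{remark}

\subsection{Extension to One-Way Contacts}
The contact graph of \cite{xu} is bidirectional, but this property matters in only one extreme case. The following supplement is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:directed}
Theorem~\ref{thm:main} remains true if bidirectionality is removed from Assumption~\ref{as:graph}, provided that $\Delta\neq I_n$ or $B\boldsymbol{1}\neq\boldsymbol{1}$.
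\end{proposition}
\begin{proof}
Only the conclusion $\bar x=0$ of Lemma~\ref{lem:x} needs a new argument. Suppose that $\bar x\neq0$ and let $\bar x_i>0$. By Lemma~\ref{lem:s} at time $k_m+1$, inequality (\ref{eq:limit}) also holds with $b_i$ in place of $a_i$. Together with (\ref{eq:force}), this gives
$$
(M\bar x)_i-\bar x_i\geq(1-\delta_i)(\bar x_i-b_i)+\delta_i\bar x_ib_i\geq0,
$$
and the last inequality is strict if $\delta_i<1$.

In the subgraph induced by $\{i:\bar x_i>0\}$, choose a strongly connected component $C$ that receives no edge from the other components. The principal submatrix $M_C$ is irreducible, since $\sigma_i>0$ on $C$. It satisfies $\rho(M_C)\leq\rho(M)\leq1$ and $M_C\bar x_C=(M\bar x)_C\geq\bar x_C$. By the Perron--Frobenius theorem, an irreducible nonnegative matrix has a positive left eigenvector for its spectral radius \cite[Ch.~8]{horn}. Multiplying by this vector shows that $\rho(M_C)=1$ and $M_C\bar x_C=\bar x_C$. Hence $\delta_i=1$ on $C$.

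Now $M_C\boldsymbol{1}\leq\boldsymbol{1}$, and the same eigenvector forces equality. Thus $\sum_{j\in C}\beta_{ij}=1$ for $i\in C$. By Assumption~\ref{as:rates}, no edge of $\mathcal{G}_D$ enters $C$, so $C=[n]$. This is the excluded case.
\end{proof}

The exclusion cannot be removed. On the cycle $1\to2\to3\to1$ with unit infection rates, take $\delta_i=1$, $\gamma_i\equiv1$, and $\theta_i\equiv0$, so that $R_o^V=1$. If communities $1$, $2$, and $3$ start fully infected, susceptible, and vigilant, respectively, this pattern rotates forever.

\section{Counterexamples}\label{sec:examples}
In this section, we show that no part of Assumption~\ref{as:new} can be deleted. Throughout, $n=2$, $\beta_{12}=\beta_{21}=0.1$, $\beta_{11}=\beta_{22}=0$, and $w_{ij}=1/2$. Each example satisfies all assumptions of \cite{xu} and the other two parts of Assumption~\ref{as:new}.

\subsection{Zero Recovery Rates}
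Let $\delta_i=0$, $\theta_i\equiv0.5$, and $\gamma_i\equiv0$. Then $M=I_2$ and $R_o^V=1$. By (\ref{eq:x}), $x(k)$ is nondecreasing, so an initial infection never disappears.

\subsection{Discontinuous Rates}
Let $\delta_i=0.5$, $\theta_i\equiv0.5$, $\gamma_i(0)=0.5$, and $\gamma_i(t)=0$ for $t>0$. Then $R_o^V=0.55$ and $v_i^*=0.5$. Starting from $z(0)=(0,\boldsymbol{1},\boldsymbol{1})$, the opinions stay positive. Hence $v(k)=\boldsymbol{1}$ for all $k$.

\subsection{Overshooting Rates}
Without condition (c), the disease can persist strictly below the threshold, even when the rates are continuous and monotone.

\begin{proposition}\label{prop:cycle}
Let $\theta_i\equiv0.9$. There exist $\delta_i\in(0,1]$, $\phi_i\in(0,1)$, and continuous nonincreasing functions $\gamma_i:[0,1]\to(0,0.9)$ such that $R_o^V<1$ and the model has an orbit of period two on which $x_1$ and $x_2$ are positive.
\end{proposition}
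\begin{proof}
Put $h=\sqrt{1-0.01^2}$, $\ell=\sqrt{1-0.08^2}$, $\delta_1=1-h\ell$, and $\delta_2=1$. For small $\varepsilon>0$, prescribe
$$
\begin{aligned}
s(k)&=(0.1,\,0.8), & x(k)&=\varepsilon(h,\,0.01\ell) && \text{for even }k,\\
s(k)&=(0.8,\,0.1), & x(k)&=\varepsilon(\ell,\,0.08h) && \text{for odd }k,
\end{aligned}
$$
and $v=\boldsymbol{1}-s-x$. Equation (\ref{eq:x}) holds because $h^2+0.01^2=\ell^2+0.08^2=1$. Equation (\ref{eq:s}), and with it (\ref{eq:v}), holds if $\gamma_i(o_i(k))$ equals
$$
g_i(k)=\frac{s_i(k+1)-\big(0.1-(Bx(k))_i\big)s_i(k)}{1-s_i(k)-x_i(k)}.
$$
As $\varepsilon\to0$, this tends to $0.1$ when $s_i(k)=0.8$ and to $79/90$ when $s_i(k)=0.1$. Fix $\varepsilon<0.2$ so small that these values of $g_i(k)$ lie in $(0,0.5)$ and $(0.5,0.9)$, respectively.

Choose $\phi_i\in(0,1)$ with $2(1-\phi_i)<|x_i(0)-x_i(1)|$. Two steps of (\ref{eq:o}), driven by the prescribed $x(k)$, define a continuous map of $[0,1]^2$ into itself. By Brouwer's theorem it has a fixed point, which gives a solution with $o(k+2)=o(k)$.

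By (\ref{eq:o}), $|o_i(k+1)-x_i(k)|\leq1-\phi_i$. Since $x_i$ takes its larger value when $s_i=0.1$, the opinion $o_i$ takes a strictly larger value when $s_i=0.8$ than when $s_i=0.1$. The larger opinion thus occurs together with the smaller value of $g_i$. Interpolating linearly between the two points $(o_i(k),g_i(k))$ and extending by constants gives the required $\gamma_i$.

Finally, $\gamma_i<\theta_i$ implies $\sigma_i\leq1/2$, so
$$
0\leq M\leq\begin{bmatrix}h\ell&0.05\\0.05&0\end{bmatrix}.
$$
The spectral radius of the last matrix is the positive root of $\lambda^2=h\ell\lambda+0.0025$. This root is less than one because $h\ell<\ell<0.9968$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under Assumptions \ref{as:graph}--\ref{as:new}, we have derived the global asymptotic stability of the healthy-consensus state for $R_o^V\leq1$ from two elementary estimates. The counterexamples show that the statement of \cite{xu} needs the correction, although an individual system may be stable without satisfying Assumption~\ref{as:new}. We have not determined which overshooting rates preserve the original threshold, and we have not addressed the endemic equilibria studied in \cite{xu}.

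\begin{thebibliography}{99}
\bibitem{lajmanovich}
A.~Lajmanovich and J.~A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol.~28, pp.~221--236, 1976.

\bibitem{pare}
P.~E. Par\'e, J.~Liu, C.~L. Beck, B.~E. Kirwan, and T.~Ba\c{s}ar, ``Analysis, estimation, and validation of discrete-time epidemic processes,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~28, no.~1, pp.~79--93, 2020.

\bibitem{gatti}
G.~Gatti and G.~Como, ``On the dynamic behavior of the network SIRS epidemic model,'' arXiv:2604.21065, 2026.

\bibitem{nowzari}
C.~Nowzari, M.~Ogura, V.~M. Preciado, and G.~J. Pappas, ``A general class of spreading processes with non-Markovian dynamics,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.

\bibitem{azizan}
N.~Azizan Ruhi and B.~Hassibi, ``SIRS epidemics on complex networks: Concurrence of exact Markov chain and approximated models,'' arXiv:1503.07576, 2015.

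\bibitem{xu}
Q.~Xu and H.~Ishii, ``On a discrete-time networked SIV epidemic model with polar opinion dynamics,'' arXiv:2401.04556, 2024.

\bibitem{amelkin}
V.~Amelkin, F.~Bullo, and A.~K. Singh, ``Polar opinion dynamics in social networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~11, pp.~5650--5665, 2017.

\bibitem{masada}
Q.~Xu, T.~Masada, and H.~Ishii, ``Stability analysis and intervention strategies on a coupled SIS epidemic model with polar opinion dynamics,'' arXiv:2503.01285, 2025.

\bibitem{hirsch}
W.~M. Hirsch, H.~Hanisch, and J.-P. Gabriel, ``Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior,'' \emph{Comm. Pure Appl. Math.}, vol.~38, no.~6, pp.~733--753, 1985.

\bibitem{thieme}
H.~R. Thieme, ``Persistence under relaxed point-dissipativity (with application to an endemic model),'' \emph{SIAM J. Math. Anal.}, vol.~24, no.~2, pp.~407--435, 1993.

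\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\bibitem{bhatia}
N.~P. Bhatia and G.~P. Szeg\H{o}, \emph{Stability Theory of Dynamical Systems}. Springer, 1970.
\end{thebibliography}

\end{document}
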